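# The critical exponent of a two-step Levenberg–Marquardt method at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rostami proposed a two-step Levenberg–Marquardt (LM) method whose parameter near a solution is $\mu_k\|F_k\|^{1+1/k}$. Under the local error bound condition, the term $1/k$ does not affect the order of convergence. We study its effect when that condition fails. We use the exponent $1+a/k$, let the length of the second step switch to 4, and adjust the safeguards, at no extra cost per iteration. We assume a Lipschitz second derivative, constant Jacobian rank on the solution set, a square-root error bound and two inequalities on the Jacobian. If $a\ge1$ and the lower bound on $\mu_k$ is small, the residuals converge superlinearly from a full neighbourhood of the solution, at least at a factorial rate. For each $a<1$ we construct a quadratic system in this class on which convergence can be only linear, however small that lower bound is. Thus $1+1/k$ is exactly the critical choice. The constant exponent $3/2$ gives order $3/2$, and cubic convergence under the local error bound is retained. The assumptions cover simple folds and, under restricted injectivity, symmetric matrix recovery with an overestimated rank.

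**Keywords:** Nonlinear equations, Levenberg–Marquardt method, Singular solution, Hölderian error bound, Superlinear convergence.

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^l$ has Jacobian $J$ and the solution set $X^*$ is nonempty. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$. The LM step $d_k$ solves

$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k. \tag{2}$$

Yamashita and Fukushima [19] proved quadratic convergence for $\lambda_k=f_k^2$ under the local error bound condition $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$. Fan and Yuan [8] extended this to $\lambda_k=f_k^\delta$ with $\delta\in[1,2]$. Fan [6] reached cubic convergence by setting $y_k=x_k+d_k$ and adding the solution $\hat d_k$ of

$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF(y_k). \tag{3}$$

In [7] the second step is multiplied by

$$\min\{\tilde\alpha_k,\hat\alpha\},\qquad \tilde\alpha_k=1+\lambda_k\|\hat d_k\|^2/\|J_k\hat d_k\|^2, \tag{4}$$

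where $\hat\alpha>1$ is fixed and $\tilde\alpha_k$ minimizes $\|F(y_k)+\alpha J_k\hat d_k\|$. Amini and Rostami [2] combined (2)–(4) with $\lambda_k=\mu_kf_k^{\delta_k}$, where $\mu_k\ge m>0$ and $\delta_k=1+1/k$ once $f_k<1$.

The convergence is cubic both for this exponent and for $\delta_k\equiv1$, so the existing theory does not distinguish them. However, the methods are tested on singular problems [17], where the error bound may fail. This suggests a question: *can the vanishing term $1/k$ change the order of convergence at such solutions, and would a smaller term do as well?*

Without the error bound, the LM method converges linearly from starlike domains at 2-regular solutions [11]; extrapolation of the step is studied in [12]. The superlinear results for LM and related methods under $\mathrm{dist}(x,X^*)=O(\|F(x)\|^q)$ in [1, 14, 18] all require $q>1/2$, whereas already a double root has $q=1/2$. For rank-overparameterized matrix recovery, the LM-type methods of [4, 20] converge linearly. Quadratic convergence is known there for a Riemannian method that updates the low-rank matrix instead of its factor [15].

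The closest earlier result is due to Kelley [13], and we take the step length 4 from him. He multiplies a simplified Newton step by a factor tending to 4, and obtains superlinear convergence to certain singular roots from a cone of starting points. At a simple fold, any order below $(1+\sqrt5)/2$ is attained, and Mannel [16] enlarged the starting set to one of density one. These results need a nonsingular Jacobian at every iterate.

We take $\delta_k=1+a/k$ and a step length that switches between 4 and (4). Our hypothesis, Assumption 4.1, has $q=1/2$. It allows nonisolated solutions and singular Jacobians at the iterates. Under it we prove the following.

- If $a\ge1$ and $m$ is below a problem-dependent constant, then $f_{k+1}/f_k\to0$ from every starting point near the solution. For $a=1$ we have $f_k\le (C'k^{-c})^k$ with $c>0$.
- For every $a\in[0,1)$ this fails for all small $m$, on a system whose dimension depends on $a$.
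- A constant exponent $\delta\in(1,3/2]$ gives $f_{k+1}=O(f_k^\delta)$ locally, for every $m$.

At a simple fold, the order $3/2$ is below Kelley's. The gain lies in the full neighbourhood and in the class of problems. To our knowledge, these are the first superlinear rates for an LM method applied to an overparameterized matrix factor.

Section 2 states the algorithm, and Section 3 proves its global convergence. Section 4 derives the local rates. Section 5 verifies the assumptions for several classes of problems and shows that $a=1$ cannot be lowered.

## 2. The algorithm

We first explain why (4) has to be changed. For $F(x)=x^2$, put $u=4x^2/\lambda$, $\theta=u/(1+u)$ and $\zeta=1-\theta/2$. Then

$$d=-\frac{\theta x}{2},\qquad \hat d=\zeta^2d,\qquad y+\alpha\hat d=x\zeta\Big(1-\frac{\alpha\theta\zeta}{2}\Big). \tag{5}$$

Here $\tilde\alpha=1/\theta$. With (4), the new point is therefore at least $\zeta(1-\zeta/2)\ge3/8$ times the old one, whatever $\lambda$ is. In contrast,

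$$y+4\hat d=x\zeta(1-\theta)^2, \tag{6}$$

so with step length 4 the rate is limited only by the damping.

The ratio $\|\hat d\|/\|d\|$ is at least $1/4$ in (5), while it tends to zero under the local error bound. We use it to choose the step length. The predicted reduction is that of the first step,

$$Pred_k=f_k^2-\|F_k+J_kd_k\|^2. \tag{7}$$

**Algorithm 2.1**

**Input:** $a\ge0$, $m>0$, $0<p_0\le p_1\le p_2<1$, $\hat\alpha>1$ and a starting point $x_{k_0}$, where $k_0$ is the least integer greater than $2a$.

**Step 0.** Set $k=k_0$ and $\mu_k=m$.

**Step 1.** Compute $F_k$ and $J_k$. Stop if $J_k^TF_k=0$.

**Step 2.** Set $\lambda_k=\mu_kf_k^{\delta_k}$, where $\delta_k=1/f_k$ if $f_k\ge1$ and $\delta_k=1+a/k$ otherwise.

**Step 3.** Compute $d_k$ from (2), set $y_k=x_k+d_k$, and compute $\hat d_k$ from (3).

**Step 4.** If $\|\hat d_k\|\ge\|d_k\|/8$, set $\alpha_k=4$. Otherwise take $\alpha_k$ from (4), with $\alpha_k=1$ if $\hat d_k=0$.

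**Step 5.** Set $z_k=y_k+\alpha_k\hat d_k$. If $\|F(y_k)\|<\|F(z_k)\|$, replace $z_k$ by $y_k$.

**Step 6.** Compute $r_k=(f_k^2-\|F(z_k)\|^2)/Pred_k$. Set $x_{k+1}=z_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

**Step 7.** If $k+1$ is a power of two, set $\mu_{k+1}=m$. Otherwise set

$$\mu_{k+1}=\begin{cases}4\mu_k,&r_k<p_1,\\ \mu_k,&p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\},&r_k>p_2.\end{cases}$$

**Step 8.** Increase $k$ by one and return to Step 1.

For $a=1$, Step 2 is the rule of [2]. An iteration still needs one Jacobian, one factorization and two function values. The occasional reset in Step 7 prevents $\mu_k$ from staying large near a solution.

**Lemma 2.1.** *We have*

$$Pred_k\ge2\lambda_k\|d_k\|^2,\qquad Pred_k\ge\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k},$$

*and $\{f_k\}$ is nonincreasing.*

**Proof.** By (2), $-F_k^TJ_kd_k=\|J_kd_k\|^2+\lambda_k\|d_k\|^2$. Hence

$$Pred_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2\ge F_k^TJ_k(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k.$$

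This gives both bounds, and monotonicity follows from Step 6. □

## 3. The global convergence

**Assumption 3.1.** $F$ and $J$ are Lipschitz continuous on $\mathbf R^n$ with constant $L$.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 stops or satisfies $\|J_k^TF_k\|\to0$.*

**Proof.** We have $\|J_k\|\le L$, $\|d_k\|^2\le f_k^2/(4\lambda_k)$, $\|F_k+J_kd_k\|\le f_k$ and

$$\|F(z_k)\|\le\|F(y_k)\|\le\|F_k+J_kd_k\|+L\|d_k\|^2.$$

With Lemma 2.1, these give

$$r_k\ge1-\frac{1}{2\lambda_k}\Big(2Lf_{k_0}+\frac{L^2f_{k_0}^2}{4\lambda_k}\Big). \tag{8}$$

If $f_k\to0$, the claim is clear. Otherwise $f_k^{\delta_k}$ stays in a compact subset of $(0,\infty)$. By (8), $r_k>p_2$ whenever $\mu_k$ is large enough, so $\{\mu_k\}$ and $\{\lambda_k\}$ are bounded.

Each rejection multiplies $\mu_k$ by 4 unless a reset occurs, and the gaps between resets tend to infinity. Thus infinitely many steps are accepted. By Lemma 2.1, the sum of $\|J_k^TF_k\|^2$ over these steps is finite. Since a rejection leaves $x_k$ unchanged, the whole sequence $J_k^TF_k$ tends to zero. □

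## 4. Local convergence rate of Algorithm 2.1

Let $x^*\in X^*$, and let $N(x^*,b)$ be the closed ball of radius $b$ about $x^*$.

**Assumption 4.1.** There are $b,K>0$ with the following properties.

(a) $F''$ is Lipschitz continuous on $N(x^*,b)$, and $J$ has constant rank on $X^*\cap N(x^*,b)$.

(b) For each $x\in N(x^*,b)$ there is $\bar x\in X^*$ such that, with $f=\|F(x)\|$,

$$\|x-\bar x\|^2\le Kf, \tag{9}$$

$$|(x-\bar x)^Tp|\le K\big(\|J(x)p\|+f\|p\|\big)\quad\text{for all }p\in\mathbf R^n, \tag{10}$$

$$\|J(\bar x)p\|\le K\big(\|J(x)p\|+f\|p\|\big)\quad\text{for all }p\in\operatorname{range}J(x)^T. \tag{11}$$

The rank of $J$ may vary off the solution set. Inequality (10) is an approximate form of the source condition used for ill-posed problems [5]. Inequality (11) is related to the factorization $J(\bar x)=RJ(x)$ of [10], but $R$ need not be close to the identity.

The next lemma is the main estimate. We omit the iteration index.

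**Lemma 4.1.** *Let Assumption 4.1 hold and let $\gamma\in(0,1]$. There are $C\ge1$ and $b_1>0$, depending only on $F,x^*,\hat\alpha,\gamma$, with the following property. If $x\in N(x^*,b_1)$ and*

$$0<\gamma f^{3/2}\le\lambda\le f,$$

*then the point $z$ produced by Steps 3–5 satisfies*

$$\|z-x\|\le C\sqrt f,\qquad \|F(z)\|\le C\lambda. \tag{12}$$

**Proof.** All implied constants depend only on $F,x^*,\hat\alpha,\gamma$. We repeatedly use $f^{3/2}=O(\lambda)$ and $f=O(\sqrt\lambda)$. Put

$$e=x-\bar x,\quad J=J(x),\quad\bar J=J(\bar x),\quad B=\tfrac12F''(\bar x),\quad Q(p)=B(p,p).$$

By (9), $\|e\|=O(\sqrt f)$. For small $b_1$, Taylor's theorem gives

$$J=\bar J+2B(e,\cdot)+O(f), \tag{13}$$

$$F(x+s)=F(x)+Js+Q(s)+O(\lambda)\quad\text{whenever }\|s\|=O(\sqrt f). \tag{14}$$

It also gives $F(x)=\bar Je+Q(e)+O(\lambda)$, so that $\bar Je=O(f)$.

The constant rank condition makes the pseudoinverse $\bar J^+$ uniformly bounded near $x^*$. Hence $w=\bar J^+\bar Je$ satisfies $w=O(f)$. By (13),

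$$Jw=\bar Je+O(\lambda),\qquad Je=\bar Je+2Q(e)+O(\lambda).$$

Therefore

$$F(x)=\tfrac12J(e+w)+O(\lambda),\qquad Q(e)=\tfrac12J(e-w)+O(\lambda). \tag{15}$$

Set $H=J^TJ+\lambda I$, $G=H^{-1}J^T$ and $|p|^2=p^THp=\|Jp\|^2+\lambda\|p\|^2$. Then $d=-GF(x)$ and $\hat d=-GF(y)$, and both lie in the range of $J^T$. In the following two claims, $c$ and $c'$ are bounded scalars.

*Claim 1. If $v=J(ce+c'w)+O(\lambda)$, then $Gv=ce+c'w+\xi$ with $|\xi|=O(\lambda)$.*

We have $GJ=I-\lambda H^{-1}$, and $|Gg|^2=g^TJH^{-1}J^Tg\le\|g\|^2$ for every $g$. Moreover, $|\lambda H^{-1}w|\le\sqrt\lambda\|w\|=O(\lambda)$. For $p=\lambda H^{-1}e$, inequality (10) gives

$$|p|^2=\lambda e^Tp\le\lambda K(\|Jp\|+f\|p\|)=O(\lambda|p|).$$

Thus $|p|=O(\lambda)$, which proves the claim.

*Claim 2. If $p=ce+c'w+\xi$ lies in the range of $J^T$ and $|\xi|=O(\lambda)$, then $\|p\|=O(\sqrt f)$ and $Q(p)=c^2Q(e)+O(\lambda)$.*

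Since $\|c'w+\xi\|=O(\sqrt\lambda)$ and $B(e,w)=O(\lambda)$, it suffices to show that $B(e,\xi)=O(\lambda)$. Let the subscripts 0 and 1 denote the orthogonal components in $\ker J$ and $\operatorname{range}J^T$.

Inequality (10), applied to the vector $e_0$, gives $\|e_0\|\le Kf$. As $p$ has no component in $\ker J$, we get $\xi_0=-ce_0-c'w_0=O(f)$. Hence $B(e,\xi_0)=O(\lambda)$. For the other component, (13) and (11) give

$$2B(e,\xi_1)=J\xi_1-\bar J\xi_1+O(f\|\xi_1\|)=O(\|J\xi\|+f\|\xi\|)=O(\lambda).$$

This proves the claim.

We now follow the two steps. By (15) and Claim 1,

$$d=-\tfrac12(e+w)+\xi,\qquad|\xi|=O(\lambda),\qquad F(x)+Jd=O(\lambda). \tag{16}$$

By (14), Claim 2 and (15),

$$F(y)=\tfrac14Q(e)+O(\lambda)=\tfrac18J(e-w)+O(\lambda).$$

A second application of Claim 1 yields

$$\hat d=-\tfrac18(e-w)+\hat\xi,\qquad|\hat\xi|=O(\lambda),\qquad J\hat d=-\tfrac14Q(e)+O(\lambda). \tag{17}$$

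The first bound in (12) follows.

For $0\le\alpha\le\max\{4,\hat\alpha\}$, Claim 2 applies to $d+\alpha\hat d$ with $c=-(1/2+\alpha/8)$. From (14), (16) and (17) we obtain

$$F(y+\alpha\hat d)=\Big[\Big(\frac12+\frac\alpha8\Big)^2-\frac\alpha4\Big]Q(e)+O(\lambda)=\frac{(4-\alpha)^2}{64}\,Q(e)+O(\lambda). \tag{18}$$

If Step 4 selects $\alpha=4$, this is $O(\lambda)$. Otherwise $\|\hat d\|<\|d\|/8$, and (16)–(17) give

$$\|e\|/8\le\|e\|/16+O(\sqrt\lambda).$$

Then $Q(e)=O(\lambda)$, and (18) is again $O(\lambda)$. Finally, Step 5 cannot increase the residual. □

Let $C$ and $b_1$ correspond to $\gamma=1$, and put

$$m_*=\frac{\sqrt{1-p_2}}{2C}.$$

In the next two theorems, rates refer to runs that do not stop at a solution.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $m\le m_*$. Suppose that the starting point is sufficiently close to $x^*$, or that $x_k\to x^*$. Then $x_k$ converges to a solution $x_\infty$, with $\|x_k-x_\infty\|=O(\sqrt{f_k})$, and the following hold.*

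(a) *If $a=1$, then with $c=\log(1/(Cm))>0$ and some $C'>0$,*

$$f_{k+1}/f_k=O(k^{-c}),\qquad f_k\le(C'k^{-c})^k.$$

(b) *If $a>1$, then $f_{k+1}/f_k\to0$, and $f_k\le\exp(-c'k^a)$ for some $c'>0$ and all large $k$.*

(c) *If $1+a/k$ is replaced in Step 2 by a constant $\delta\in(1,3/2]$, then $f_{k+1}=O(f_k^\delta)$. In this case no restriction on $m$ is needed.*

**Proof.** There is an index $k_1$ such that

$$\mu_{k_1}=m,\qquad\|x_{k_1}-x^*\|+4C\sqrt{f_{k_1}}\le b_1,\qquad f_{k_1}^{1/2-a/k_1}\le m. \tag{19}$$

In the first case take $k_1=k_0$, and in the second take a large power of two. Since $m<1$ and $k_1>2a$, we have $f_{k_1}<1$.

We show by induction that, for $k\ge k_1$,

$$x_k\in N(x^*,b_1),\qquad\mu_k=m,\qquad f_k\le2^{k_1-k}f_{k_1}.$$

Suppose that these hold up to $k$. Then $f_k^{1/2-a/k}\le m$, so $f_k^{3/2}\le\lambda_k\le mf_k$. Lemma 4.1 gives

$$\|F(z_k)\|\le Cmf_k^{1+a/k}\le Cmf_k\le f_k/2. \tag{20}$$

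In particular, $J_k^TF_k\ne0$ if $f_k>0$, since otherwise $z_k=x_k$. As $Pred_k\le f_k^2$, we have $r_k\ge1-(Cm)^2>p_2$. The step is therefore accepted, and $\mu_{k+1}=m$. By (12), the total length of the steps from $k_1$ onward is at most

$$C\sqrt{f_{k_1}}\sum_{j\ge0}2^{-j/2}\le4C\sqrt{f_{k_1}}.$$

Hence $x_{k+1}\in N(x^*,b_1)$, which completes the induction. The same summation proves that $x_k\to x_\infty\in X^*$, with the stated bound.

Put $v_k=-\log f_k>0$ and $c=\log(1/(Cm))$. By (20),

$$v_{k+1}\ge(1+a/k)v_k+c. \tag{21}$$

For $a=1$ this reads

$$\frac{v_{k+1}}{k+1}\ge\frac{v_k}{k}+\frac{c}{k+1}.$$

Thus $v_k/k\ge c\log k-O(1)$, that is, $f_k^{1/k}=O(k^{-c})$. Together with (20), this proves (a).

For $a>1$, (21) gives $v_k\ge v_{k_1}\prod_{j=k_1}^{k-1}(1+a/j)\ge c'k^a$. Then $f_k^{a/k}\to0$, and (b) follows from (20).

For (c), use Lemma 4.1 with $\gamma=\min\{m,1\}$ and the corresponding $C$ and $b_1$. Replace the last condition in (19) by $f_{k_1}<1$ and $Cmf_{k_1}^{\delta-1}\le\sqrt{1-p_2}/2$. The same induction gives $f_{k+1}\le Cmf_k^\delta$. □

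The changes in the algorithm do not affect the cubic rate of [2].

**Theorem 4.3.** *Let Assumption 4.1(a) and the local error bound condition hold near $x^*$, and let $a\ge0$ and $m>0$. Suppose that the starting point is sufficiently close to $x^*$, or that $x_k\to x^*$. Then Step 4 eventually uses (4), and $x_k$ converges cubically to a solution.*

**Proof.** Consider an iteration near $x^*$ with $\mu_k=m$, and keep the notation $J$, $G$, $f$. For small $f$ we have $f^2\le\lambda\le mf$.

Let $v$ be a point with $\|v-x\|=O(f)$ and $\|F(v)\|=O(f)$, and let $\bar v$ be a nearest solution to $v$. Put $g=(J(\bar v)^+)^T(v-\bar v)$. The error bound and the constant rank give $\|g\|=O(\|F(v)\|)$. Since $J(\bar v)-J=O(f)$,

$$F(v)=J(\bar v)J(\bar v)^Tg+O(\|F(v)\|^2)=JJ^Tg+O(f\|F(v)\|).$$

Using $\|GJ\|\le1$, $\|G\|\le1/(2\sqrt\lambda)$ and $I-JG=\lambda(JJ^T+\lambda I)^{-1}$, we obtain

$$GF(v)=O(\|F(v)\|),\qquad(I-JG)F(v)=O(f\|F(v)\|).$$

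With $v=x$, this gives $d=O(f)$ and $F(x)+Jd=O(f^2)$, and hence $F(y)=O(f^2)$. With $v=y$, it gives $\hat d=O(f^2)$ and $F(y)+J\hat d=O(f^3)$.

Since $\|Jd\|\ge f-O(f^2)$, Step 4 uses (4). The resulting $\alpha$ lies between 1 and the minimizer of the convex function $\|F(y)+\alpha J\hat d\|$. Therefore

$$\|F(z)\|\le\|F(y)+J\hat d\|+O(\|d\|\|\hat d\|+\|\hat d\|^2)=O(f^3).$$

Thus $r_k>p_2$ for small $f$. The induction of Theorem 4.2 now applies with steps of length $O(f_k)$, and gives

$$\|x_{k+1}-x_\infty\|=O(f_{k+1})=O(f_k^3)=O(\|x_k-x_\infty\|^3).\qquad\square$$

## 5. Singular test problems

The results of this section are analytic; no numerical experiments are reported. We first identify problems to which Theorem 4.2 applies.

**Proposition 5.1.** *Let $F''$ be Lipschitz continuous near $x^*$. Assumption 4.1 holds in each of the following cases.*

(a) *The local error bound condition holds.*

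(b) *$PF''(x^*)[h,h']\ne0$ for all nonzero $h,h'\in\ker J(x^*)$, where $P$ is the orthogonal projector onto $(\operatorname{range}J(x^*))^\perp$.*

(c) *$F(X)=\Phi(XX^T)$ for $X\in\mathbf R^{N\times q}$, and $x^*=X_*$. Here $\Phi$ is a $C^2$ map on symmetric matrices that vanishes at $M=X_*X_*^T$, and $\Phi'(M)S\neq0$ for every nonzero symmetric $S$ of rank at most $2q$. The rank of $M$ may be less than $q$.*

(d) *$F(x)=(x_1^2,\dots,x_n^2)^T$ and $x^*=0$.*

**Proof.** (a) The rank of $J$ is locally constant on $X^*$ by [3, Theorem 1]. A nearest solution satisfies $\|x-\bar x\|=O(f)$, which implies (9)–(11).

(b) Take $\bar x=x^*$, and use the notation $e$, $J$, $\bar J$, $B$, $Q$ of Lemma 4.1. By compactness, $\|PB(h,h')\|\ge c\|h\|\|h'\|$ on $\ker\bar J$. Write $e=h+w$ with $h\in\ker\bar J$ and $w\perp\ker\bar J$. The expansion $F(x)=\bar Jw+Q(e)+O(\|e\|^3)$ and its image under $P$ give

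$$\|w\|=O(f+\|e\|^2),\qquad\|h\|^2=O(f+\|w\|\|e\|+\|e\|^3).$$

Hence $\|e\|^2=O(f)$ and $w=O(f)$ near $x^*$. This proves (9) and shows that $x^*$ is isolated, so the rank condition is trivial.

Now write $p=p'+p''$ with $p'\in\ker\bar J$ and $p''\perp\ker\bar J$, and put $\omega=\|Jp\|+f\|p\|$. We have

$$Jp=\bar Jp''+2B(h,p)+O(f\|p\|).$$

This gives $\|p''\|=O(\omega+\|h\|\|p\|)$, and so $\|h\|\|p''\|=O(\omega)$. Applying $P$ then gives $\|h\|\|p'\|=O(\omega)$. Therefore $\|e\|\|p\|=O(\omega)$, which implies (10) and (11).

(c) We use Frobenius norms and put $Y=XX^T$. By compactness, for $X$ near $X_*$ and all $V$,

$$\|F(X)\|\ge c\|Y-M\|,\qquad\|J(X)V\|\ge c\|XV^T+VX^T\|. \tag{22}$$

The nearby solutions are thus of the form $X_*U$ with $U$ orthogonal. Since $F(XU)=F(X)$, the Jacobian has the same rank at all of them.

Write $M=ZZ^T$ with $Z$ of full column rank, and define

$$T=Z(Z^TYZ)^{-1/2}Z^T,\qquad\bar X=TX,$$

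with $T=0$ if $M=0$. The matrix $T$ is positive semidefinite and bounded for $X$ near $X_*$, and $\bar X\bar X^T=M$.

Put $E=X-\bar X$ and $\Sigma=X+\bar X$. Then $Y-M=(E\Sigma^T+\Sigma E^T)/2$, the matrix $E^T\Sigma$ is symmetric, and $\Sigma^T\Sigma=E^TE+4X^TTX$. As in [9], it follows that

$$\|Y-M\|^2=\tfrac12\operatorname{tr}(E^TE\,\Sigma^T\Sigma)+\tfrac12\|E^T\Sigma\|^2\ge\tfrac12\|E^TE\|^2\ge\frac{\|E\|^4}{2q}.$$

With (22), this proves (9). Inequality (10) follows from (22) and

$$\langle E,V\rangle=\tfrac12\langle I-T,\;XV^T+VX^T\rangle.$$

Finally, every $V$ in the range of $J(X)^T$ has the form $SX$ with $S$ symmetric. For such $V$ we have $\bar XV^T=TYS$ and

$$\|XV^T+VX^T\|^2=2\|YS\|^2+2\|Y^{1/2}SY^{1/2}\|^2\ge2\|YS\|^2.$$

Thus $\|J(\bar X)V\|=O(\|YS\|)=O(\|J(X)V\|)$, which gives (11).

(d) Take $\bar x=0$. Then $\|x\|^2\le\sqrt n\,f$, $|x^Tp|\le\sqrt n\,\|J(x)p\|/2$ and $J(0)=0$. □

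Case (b) contains all simple folds. For the rank $n-1$ test problems of [2, 17], built from a system $F$ with nonsingular $J(x^*)$, it reduces to

$$\mathbf 1^TJ(x^*)^{-1}F''(x^*)[\mathbf 1,\mathbf 1]\ne0,$$

where $\mathbf 1$ is the vector of ones. Case (c) contains noiseless positive semidefinite matrix sensing under a restricted isometry property of order $2q$, with any true rank up to $q$.

We now show that the coefficient 1 in $1+1/k$ cannot be lowered.

**Theorem 5.2.** *For each $a\in[0,1)$ there is a dimension $n$ with the following property. Let $F(x)=(x_1^2,\dots,x_n^2)^T$. For every sufficiently small $m>0$ there are $\rho\in(0,1)$ and a starting point such that Algorithm 2.1 accepts every step and satisfies*

$$\mu_k=m,\qquad f_k=\rho^k\qquad\text{for all }k\ge k_0.$$

**Proof.** Formulas (5) and (6) hold in each coordinate. Since $\zeta^2\ge1/4$, Step 4 always selects $\alpha_k=4$. By (6), Step 5 keeps $y_k+4\hat d_k$. An accepted step therefore multiplies $x_j^2$ by $\psi(4x_j^2/\lambda)$, where

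$$\psi(u)=\frac{(2+u)^2}{4(1+u)^6},\qquad\frac1{64}\le\psi(u)\max\{1,u\}^4\le1. \tag{23}$$

Suppose that we have $\rho\in(0,1)$ with $1-\rho^2>p_2$, and positive numbers $u_j$ indexed modulo $n$, such that

$$u_j\psi(u_j)=\rho\,u_{j+1},\qquad m=t\rho^{-a},\qquad\text{where }t=4\Big(\sum_ju_j^2\Big)^{-1/2}. \tag{24}$$

Define $x_k$ by $4(x_k)_j^2=t\rho^ku_{j+k}$, with positive coordinates. Then $f_k=\rho^k$. If $\mu_k=m$, we get

$$\lambda_k=m\rho^{k+a}=t\rho^k,\qquad 4(x_k)_j^2/\lambda_k=u_{j+k}.$$

By (24), $z_k=x_{k+1}$. Also $r_k\ge1-\rho^2>p_2$, so the step is accepted and $\mu_{k+1}=m$. It remains to solve (24).

Write $u=\rho^{-\ell}$. In the variable $\ell$, the map $u\mapsto u\psi(u)/\rho$ becomes a continuous map $\tau_\rho$. By (23),

$$|\tau_\rho(\ell)-\tau(\ell)|\le\frac{\log64}{\log(1/\rho)},\qquad\tau(\ell)=\min\{1+\ell,\,1-3\ell\}.$$

Since $\tau$ is Lipschitz continuous, each iterate $\tau_\rho^j$ tends uniformly to $\tau^j$ as $\rho\to0$.

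For $0<\ell<1/9$, the first four images of $\ell$ under $\tau$ are

$$1-3\ell,\qquad9\ell-2,\qquad9\ell-1,\qquad9\ell.$$

Choose an integer $\nu\ge1$ so large that

$$\ell_*=\frac1{1+3\cdot9^\nu}\qquad\text{satisfies}\qquad\beta:=1-3\ell_*-a>0,$$

and put $n=4\nu+1$. There is $\varepsilon\in(0,\beta/6)$ such that, for $|\ell-\ell_*|\le\varepsilon$,

$$\tau^n(\ell)=1-3\cdot9^\nu\ell,\qquad\max_{0\le j<n}\tau^j(\ell)=1-3\ell.$$

Consider the rectangle $|\ell-\ell_*|\le\varepsilon$, $1/(2\beta)\le\kappa\le2/\beta$. On it, set $\rho=m^\kappa$ and $u_j=\rho^{-\tau_\rho^j(\ell)}$ for $0\le j<n$, and define $t$ as in (24). The two equations in (24) then say that the continuous functions

$$\tau_\rho^n(\ell)-\ell\qquad\text{and}\qquad\kappa\Big(\frac{\log t}{\log\rho}-a\Big)-1$$

both vanish. As $m\to0$, these functions converge uniformly on the rectangle to

$$1-\ell/\ell_*\qquad\text{and}\qquad\kappa(1-3\ell-a)-1.$$

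The first limit has opposite strict signs on the sides $\ell=\ell_*\pm\varepsilon$. The second is negative on the side $\kappa=1/(2\beta)$ and positive on the side $\kappa=2/\beta$. For all small $m$, the Poincaré–Miranda theorem therefore gives a common zero. Since $\rho\le m^{1/(2\beta)}$, we also have $1-\rho^2>p_2$ for small $m$. □

Theorems 4.2 and 5.2, together with Proposition 5.1(d), answer the question of the introduction.

**Corollary 5.3.** *Fix $a\ge0$. The following statement holds if and only if $a\ge1$: for every $F$ and $x^*$ satisfying Assumption 4.1 and all sufficiently small $m$, every infinite run of Algorithm 2.1 that converges to $x^*$ satisfies $f_{k+1}/f_k\to0$.*

**Remark 5.1.** The restriction on $m$ cannot be omitted, even for $a\ge1$. Take $n=1$, a large $u$ and $\rho=\psi(u)$. Then (24) holds with $m=4/(u\rho^a)$, and this produces a linearly convergent run for $F(x)=x^2$.

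## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, *Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity.* Adv. Comput. Math. **45** (2019), 2771–2806.

[2] K. Amini and F. Rostami, *A modified two steps Levenberg–Marquardt method for nonlinear equations.* J. Comput. Appl. Math. **288** (2015), 341–350.

[3] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations.* Math. Program. **137** (2013), 155–165.

[4] M. Díaz, L. Jiang and A. G. Labassi, *Preconditioned subgradient method for composite optimization: overparameterization and fast convergence.* arXiv:2509.11486.

[5] H. W. Engl, K. Kunisch and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems.* Inverse Problems **5** (1989), 523–540.

[6] J. Fan, *The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence.* Math. Comp. **81** (2012), 447–466.

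[7] J. Fan, *Accelerating the modified Levenberg–Marquardt method for nonlinear equations.* Math. Comp. **83** (2014), 1173–1187.

[8] J. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption.* Computing **74** (2005), 23–39.

[9] R. Ge, C. Jin and Y. Zheng, *No spurious local minima in nonconvex low rank problems: a unified geometric analysis.* Proc. ICML (2017).

[10] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.* Numer. Math. **72** (1995), 21–37.

[11] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *Critical solutions of nonlinear equations: local attraction for Newton-type methods.* Math. Program. **167** (2018), 355–379.

[12] A. F. Izmailov and E. I. Uskov, *Accelerating convergence of Newton-type methods to singular solutions of nonlinear equations.* Russian Universities Reports. Mathematics **29** (2024), 401–424.

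[13] C. T. Kelley, *A Shamanskiĭ-like acceleration scheme for nonlinear equations at singular roots.* Math. Comp. **47** (1986), 609–623.

[14] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions.* arXiv:2602.10470.

[15] Y. Luo and A. R. Zhang, *Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay.* Ann. Statist. **52** (2024).

[16] F. Mannel, *On the convergence of Broyden's method and some accelerated schemes for singular problems.* arXiv:2111.12393.

[17] R. B. Schnabel and P. D. Frank, *Tensor methods for nonlinear equations.* SIAM J. Numer. Anal. **21** (1984), 815–843.

[18] B. Symoens, M. Rahimi and M. Ahookhosh, *Inexact Levenberg–Marquardt methods under Hölder metric subregularity.* arXiv:2507.16461.

[19] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method.* Comput. Suppl. **15** (2001), 239–249.

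[20] G. Zhang, S. Fattahi and R. Y. Zhang, *Preconditioned gradient descent for over-parameterized nonconvex matrix factorization.* Adv. Neural Inf. Process. Syst. **34** (2021).
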